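# Bounded Termination of Nondeterministic Recursive Probabilistic Programs: A Short Proof of Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recursive programs with integer variables, discrete sampling, demonic nondeterminism, and call-by-value calls without return values or global variables. Chatterjee and Fu proved that ranking measure functions are sound and complete for bounded termination of these programs. We give a short, self-contained proof of their theorem, including its quantitative statements. The hard step is to show that the worst-case expected time of a call stack is at least the sum of the worst-case expected times of its parts. We deduce this from the inequality that already gives soundness. No run is cut at the moment when a call returns, and no schedulers are joined there.

## 1. Introduction

*Probabilistic programs.* When a program makes both random and nondeterministic choices, its expected running time depends on the scheduler that resolves the nondeterminism. The program is *boundedly terminating* if one finite bound holds for all schedulers. The usual certificate is a nonnegative function whose expected value drops by a fixed amount in each step.

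*The role of recursion.* The state of a recursive program is an unbounded stack. A *ranking measure function* [1] assigns values to single stack elements, and its value at a call must pay for the callee plus the continuation. Completeness therefore requires splitting the worst-case time of a stack among its elements.

*Previous results: Nonrecursive probabilistic programs.*

- *Soundness.* The telescoping argument goes back to Foster [2]. It was developed for rewriting and for programs in [3], [4], [5].
- *Completeness.* The worst-case expected time is itself a certificate [6], [7], [8]. Avanzini, Dal Lago and Yamada [7] give a particularly short proof for finitely supported distributions. The fact is a form of Bellman's principle; see [9, Section 7.2] and [10]. For a recursive program, this argument yields a function of whole stacks and leaves the splitting to be done.

*Previous results: Recursive probabilistic programs.*

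- *Finite control.* Etessami, Wojtczak and Yannakakis [11] characterize the values of finite one-exit recursive games with positive rewards by equations in which a call contributes a sum. The shortest argument of this kind that we know is that of Hahn et al. [12], for minimal costs and finitely many types. It runs near-optimal strategies one after another, and treats separately the case where one of them never finishes.
- *Unbounded variables.* Olmedo et al. [13] give a calculus for expected runtimes of recursive programs. The theorem we reprove is due to Chatterjee and Fu [1, Lemmas 1–2 and Theorem 1]. Their soundness proof builds a supermartingale and verifies its integrability. Their completeness proof sums over terminating histories for each of four kinds of statement. At a call, it joins two schedulers at the return time, shows that both phases terminate almost surely, and factors the resulting sums.

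*Our results.* In the model of [1], recalled in Section 2, we prove the following.

- *Soundness.* A ranking measure function $h$ with decrement $\eta$ bounds the worst-case expected termination time by $h/\eta$.
- *Completeness.* The worst-case expected termination time is a ranking measure function with decrement $1$.

As in [1], values may be infinite, distributions may have infinite support, and schedulers may be randomized and history-dependent. The further results of [1] on lower bounds, tail probabilities and almost-sure termination are not treated here.

*Technical contributions.* Let $V(x)$ be the worst-case expected time to empty the stack $x$, and let $\varepsilon$ be the empty stack. We state Foster's bound for ranking functions $f$ that need not vanish at $\varepsilon$:
$$V(x)+f(\varepsilon)\le f(x).$$
Taking $f$ to be the sum of $h/\eta$ over the stack, as in [1], gives soundness. Taking $f(x)=V(xy)$ for a fixed stack $y$ gives
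$$V(x)+V(y)\le V(xy),$$
which is the required splitting. This substitution replaces the sequential composition of schedulers in [1] and [12]. It needs no value iteration or fixed-point theorem either.

The two propositions that we use are classical in substance, and we prove both. Our contribution is the second substitution, which we have not seen elsewhere. The appendix contains all proofs in full.

## 2. Recursive Probabilistic Programs

### 2.1. Basic Notations and Concepts

Sums, expectations, suprema and infima are taken in $[0,\infty]$, with $0\cdot\infty=0$. We never subtract, so no integrability assumptions arise. A random variable $T$ with values in $\mathbb N_0\cup\{\infty\}$ satisfies $\mathbb E(T)=\sum_{k\ge0}\mathbb P(T>k)$.

### 2.2. The Syntax

We fix a program, given by its control-flow graph. It has finitely many function names. Each name $\mathsf f$ has finitely many integer variables and finitely many labels, including an initial label $\ell^{\mathsf f}_{\rm in}$ and a distinct terminal label $\ell^{\mathsf f}_{\rm out}$. We write $\nu$ for a valuation of the variables of $\mathsf f$.

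A *sample* $\mu$ is a valuation of the sampling variables. Samples follow a fixed distribution $q$ with countable support $S$. Sums over $\mu$ range over $S$.

Each nonterminal label is of one of four kinds.

- An *assignment* label has a successor $\ell'$ and an update function $u$, which produces the new valuation $u(\nu,\mu)$.
- A *call* label has a successor $\ell'$, a callee $\mathsf g$, and a function $v$, which produces the callee's valuation $v(\nu)$.
- A *branching* label has a predicate $\phi$ and two successors $\ell_1,\ell_2$.
- A *nondeterministic* label has two successors $\ell_1,\ell_2$.

### 2.3. The Semantics

**Definition 1 (Stack Elements and Configurations).** A *stack element* is a triple $c=(\mathsf f,\ell,\nu)$. It is *terminal* if $\ell=\ell^{\mathsf f}_{\rm out}$. A *configuration* is a finite word of nonterminal stack elements, with the top of the stack on the left. We write $\mathcal E$ for the set of stack elements, $\mathcal C$ for the set of configurations, and $\varepsilon$ for the empty word. We let $[c]$ be $\varepsilon$ if $c$ is terminal, and the one-letter word $c$ otherwise.

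**Definition 2 (Steps).** For nonterminal $c=(\mathsf f,\ell,\nu)$, the table lists the enabled actions $a$ and the word $c^{a,\mu}$ that replaces $c$ when the sample is $\mu$.

| Kind of $\ell$ | Action $a$ | $c^{a,\mu}$ |
|---|---|---|
| assignment | $\tau$ | $[(\mathsf f,\ell',u(\nu,\mu))]$ |
| call | $\tau$ | $[(\mathsf g,\ell^{\mathsf g}_{\rm in},v(\nu))]\,[(\mathsf f,\ell',\nu)]$ |
| branching | $\tau$ | $[(\mathsf f,\ell_1,\nu)]$ if $\nu\models\phi$, otherwise $[(\mathsf f,\ell_2,\nu)]$ |
| nondeterministic | $\mathbf{th}$ | $[(\mathsf f,\ell_1,\nu)]$ |
| nondeterministic | $\mathbf{el}$ | $[(\mathsf f,\ell_2,\nu)]$ |

A configuration $cy$ has the same enabled actions as $c$, and $(cy)^{a,\mu}:=c^{a,\mu}y$. At $\varepsilon$ every action is enabled, and $\varepsilon^{a,\mu}:=\varepsilon$.

Thus, for all configurations $x\ne\varepsilon$ and $y$, the same actions are enabled at $x$ and at $xy$, and
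$$(xy)^{a,\mu}=x^{a,\mu}\,y. \tag{1}$$

**Definition 3 (Histories and Schedulers).** A *history* is a sequence $\rho=w_0\,\mu_1w_1\cdots\mu_nw_n$, with $n\ge0$, in which each $w_{k+1}$ equals $w_k^{a,\mu_{k+1}}$ for some action $a$ enabled at $w_k$. A *scheduler* $\sigma$ assigns to each such history a distribution $\sigma(\rho)$ on the actions enabled at $w_n$.

A run from $w_0=w$ proceeds as follows. After the history $\rho$, an action $a$ is drawn from $\sigma(\rho)$, an independent sample $\mu_{n+1}$ is drawn from $q$, and $w_{n+1}:=w_n^{a,\mu_{n+1}}$. We write $\mathbb P^\sigma_w$ and $\mathbb E^\sigma_w$ for the resulting probability and expectation.

**Remark 1.** This is the Markov decision process of [1, Definition 5]. We omit the fixed dummy sample that is attached there to $w_0$, and we allow runs to start from any configuration. Neither convention affects the runs from a single stack element.

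## 3. Termination Questions

**Definition 4 (Termination Time).** The *termination time* of a run is $T:=\min\{n\mid w_n=\varepsilon\}$, with $\min\emptyset=\infty$. For $w\in\mathcal C$ and $c\in\mathcal E$, put
$$V(w):=\sup_\sigma\mathbb E^\sigma_w(T),\qquad \overline T(c):=V([c]).$$
The program is *boundedly terminating* from $c$ if $\overline T(c)<\infty$.

Since $V(\varepsilon)=0$, the function $\overline T$ vanishes on terminal stack elements, as it does in [1].

## 4. Bounded Termination: Soundness and Completeness

We begin with functions on whole configurations.

**Definition 5 (Ranking Functions).** A function $f:\mathcal C\to[0,\infty]$ is *ranking* if, for every $w\ne\varepsilon$ and every action $a$ enabled at $w$,
$$1+\sum_\mu q(\mu)\,f(w^{a,\mu})\le f(w). \tag{2}$$
We do not require $f(\varepsilon)=0$.

**Proposition 1.** *If $f$ is ranking, then $V(w)+f(\varepsilon)\le f(w)$ for all $w\in\mathcal C$.*

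*Key Proof Ideas.* Off $\varepsilon$, the function $f$ is at least $1+\inf f$. Its minimum is therefore at $\varepsilon$, as in the classical minimum principle for superharmonic functions. Foster's telescoping argument then gives the bound.

**Proposition 2.** *$V$ is ranking.*

*Key Proof Ideas.* After the first step, a scheduler can choose its continuation separately for each sample. This is the usual Bellman argument, as in [7].

Next we recall the certificates of [1], which are defined on single stack elements.

**Definition 6 (Ranking Measure Functions [1]).** A function $h:\mathcal E\to[0,\infty]$ is a *ranking measure function with decrement* $\eta\in(0,\infty)$ if every $c=(\mathsf f,\ell,\nu)$ satisfies the condition for its kind of label:

- (C1) terminal: $h(c)=0$;
- (C2) assignment: $\eta+\sum_\mu q(\mu)\,h(\mathsf f,\ell',u(\nu,\mu))\le h(c)$;
- (C3) call: $\eta+h(\mathsf g,\ell^{\mathsf g}_{\rm in},v(\nu))+h(\mathsf f,\ell',\nu)\le h(c)$;
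- (C4) branching: $\eta+\mathbf 1_{\nu\models\phi}\,h(\mathsf f,\ell_1,\nu)+\mathbf 1_{\nu\not\models\phi}\,h(\mathsf f,\ell_2,\nu)\le h(c)$;
- (C5) nondeterministic: $\eta+\max\{h(\mathsf f,\ell_1,\nu),h(\mathsf f,\ell_2,\nu)\}\le h(c)$.

Extend $h$ to configurations by $\widehat h(c_1\cdots c_k):=h(c_1)+\dots+h(c_k)$, with $\widehat h(\varepsilon)=0$. Under (C1) we have $\widehat h([c])=h(c)$ for every $c\in\mathcal E$. By the table in Definition 2, conditions (C2)–(C5) then say exactly that
$$\eta+\sum_\mu q(\mu)\,\widehat h(c^{a,\mu})\le h(c) \tag{3}$$
for every nonterminal $c$ and every action $a$ enabled at $c$.

**Lemma 1 (Soundness).** *If $h$ is a ranking measure function with decrement $\eta$, then $\overline T(c)\le h(c)/\eta$ for all $c\in\mathcal E$.*

*Key Proof Ideas.* Apply Proposition 1 to $\widehat h/\eta$.

**Lemma 2 (Completeness).** *$\overline T$ is a ranking measure function with decrement $1$.*

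*Key Proof Ideas.* Apply Proposition 1 to $x\mapsto V(xy)$, whose value at $\varepsilon$ is $V(y)$.

The two lemmas give the two directions of the main theorem.

**Theorem 1 (Chatterjee and Fu [1]).** *A program as in Section 2 is boundedly terminating from a stack element $c$ if and only if it has a ranking measure function $h$ with $h(c)<\infty$. Moreover, $\overline T$ is the pointwise least ranking measure function with decrement $1$.*

## 5. Conclusion and Future Work

For the programs of [1], one inequality gives both the soundness of ranking measure functions and the splitting needed for their completeness. The splitting rests on the locality property (1). That property fails once a callee can pass information back through return values or global variables. It would be interesting to find an equally short argument for such programs, with certificates that depend on the continuation.

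## Appendix A. Proofs for Section 4

### A.1. Soundness

**Proposition 1.** *If $f$ is ranking, then $V(w)+f(\varepsilon)\le f(w)$ for all $w\in\mathcal C$.*

*Proof.* Let $m:=\inf f$. By (2), $f(x)\ge1+m$ for every $x\ne\varepsilon$, so $m\ge\min\{f(\varepsilon),1+m\}$. Whether $m$ is finite or infinite, this forces $m\ge f(\varepsilon)$. Hence $f\ge f(\varepsilon)$ everywhere.

Fix $w$ and $\sigma$, and write $\mathbb P,\mathbb E$ for $\mathbb P^\sigma_w,\mathbb E^\sigma_w$. If $T>n$, then (2) holds at $w_n$ for every enabled action. If $T\le n$, then $w_{n+1}=w_n$. Averaging over the history up to time $n$ and the next action gives
$$\mathbb P(T>n)+\mathbb E f(w_{n+1})\le\mathbb E f(w_n).$$
By induction on $n$, and then by $f\ge f(\varepsilon)$,
$$f(w)\ \ge\ \sum_{k<n}\mathbb P(T>k)+\mathbb E f(w_n)\ \ge\ \sum_{k<n}\mathbb P(T>k)+f(\varepsilon).$$
Let $n\to\infty$ and take the supremum over $\sigma$. ∎

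**Lemma 1.** *If $h$ is a ranking measure function with decrement $\eta$, then $\overline T(c)\le h(c)/\eta$ for all $c\in\mathcal E$.*

*Proof.* Adding $\widehat h(y)$ to both sides of (3) and dividing by $\eta$ shows that $\widehat h/\eta$ satisfies (2) at every nonempty configuration $cy$. Proposition 1 gives $V\le\widehat h/\eta$. Evaluate this at $[c]$. ∎

### A.2. Completeness

**Proposition 2.** *$V$ is ranking.*

*Proof.* Fix $w\ne\varepsilon$, an action $a$ enabled at $w$, and an arbitrary scheduler $\sigma_\mu$ for each $\mu\in S$. Let $\sigma$ choose $a$ at the history $w$, and put $\sigma(w\,\mu\,\rho):=\sigma_\mu(\rho)$ on longer histories from $w$. Conditioning on the first sample gives
$$V(w)\ \ge\ \mathbb E^\sigma_w(T)\ =\ 1+\sum_\mu q(\mu)\,\mathbb E^{\sigma_\mu}_{w^{a,\mu}}(T).$$
Keep only the terms with $\mu$ in a finite set $S'\subseteq S$, and take the supremum over each $\sigma_\mu$ separately. This gives $V(w)\ge1+\sum_{\mu\in S'}q(\mu)V(w^{a,\mu})$. The supremum over $S'$ yields (2). ∎

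**Lemma 2.** *$\overline T$ is a ranking measure function with decrement $1$.*

*Proof.* Fix $y\in\mathcal C$. By (1) and Proposition 2, the function $f(x):=V(xy)$ is ranking. Since $f(\varepsilon)=V(y)$, Proposition 1 gives
$$V(x)+V(y)\le V(xy)\qquad\text{for all }x,y\in\mathcal C.$$
Put $h:=\overline T$, which satisfies (C1). By induction on the length of a configuration, the last inequality gives $\widehat h\le V$. So for nonterminal $c$ and enabled $a$, Proposition 2 yields
$$1+\sum_\mu q(\mu)\,\widehat h(c^{a,\mu})\ \le\ 1+\sum_\mu q(\mu)\,V(c^{a,\mu})\ \le\ V(c)\ =\ h(c).$$
This is (3) with $\eta=1$. ∎
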